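# Limits of Algebraic Optimality Conditions and IRKA-like Iterations for Reduced-order Modeling of Parametric Linear Time-invariant Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known interpolatory conditions for $\mathcal H_2\otimes\mathcal L_2$-optimal reduced-order modeling with parameter-dependent poles contain integrals or logarithms. We determine how far these can be replaced by linear algebra. We study single-input single-output systems with constant residues and real poles that are affine in $d$ parameters, on an open set of order-$n$ models with a unique globally optimal diagonal model of order $r$. For $n\ge r+d+2$, we find all algebraic necessary optimality conditions. With Lebesgue measure on an interval, exactly $r$ of the $3r$ conditions are algebraic. On a convex polytope of dimension $d\ge2$, there is no algebraic condition at all.

We then consider iterations whose fixed points enforce optimality exactly and depend smoothly on the model. Unless a certain transform of the parameter measure is algebraic, their state and their semialgebraic measurements of the full model must comprise at least $n$ real numbers per step. On an interval with $r\ge2$, the bound is $2n$, which is sharp up to $6r$. Hence, on intervals and polytopes, the iterative rational Krylov algorithm has no exact analogue of this kind whose size is independent of $n$.

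## 1 Introduction

Let the full-order model (FOM) be the parametric linear time-invariant system

$$\dot x(t,\mathsf q)=\mathcal A(\mathsf q)x(t,\mathsf q)+Bu(t),\qquad y(t,\mathsf q)=Cx(t,\mathsf q),\tag{1.1}$$

with $n$ states, one input, one output, and a parameter $\mathsf q$ in a compact set $\mathcal Q\subset\mathbb R^d$. Here $\mathcal A(\mathsf q)$ is diagonal, affine in $\mathsf q$, and stable on $\mathcal Q$. We look for a reduced-order model (ROM) of the same form with $r<n$ states. The two transfer functions are

$$H(s,\mathsf q)=\sum_{j=1}^n\frac{\phi_j}{s+\mu_j(\mathsf q)},\qquad \widehat H(s,\mathsf q)=\sum_{i=1}^r\frac{\psi_i}{s+\sigma_i(\mathsf q)},\tag{1.2}$$

where $\mu_j$ and $\sigma_i$ are affine. The ROM should minimize

$$\|H-\widehat H\|_{\mathcal H_2\otimes\mathcal L_2}^2=\int_{\mathcal Q}\|H(\cdot,\mathsf q)-\widehat H(\cdot,\mathsf q)\|_{\mathcal H_2}^2\,d\nu(\mathsf q)\tag{1.3}$$

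for a given measure $\nu$.

Without parameters, an optimal ROM is a Hermite interpolant of $H$ at its mirrored poles [ML67]. These conditions are algebraic, so they can be studied as multiparameter eigenvalue problems [LAM23, LKM26]. They also depend on the FOM through only $2r$ numbers. The iterative rational Krylov algorithm (IRKA) [GAB08] exploits this: it reads $2r$ numbers per step, and its fixed points satisfy the conditions exactly.

Baur et al. [BBBG11] introduced the norm (1.3) and reduced the case of parameter-independent poles to a non-parametric problem. For moving poles, Petersson [Pet13] used a discrete measure. Hund et al. [HMMS22] derived Gramian-based conditions, discussed the limitations of a two-sided iteration, and used optimization with quadrature. Mlinarić, Benner, and Gugercin [MBG24] obtained interpolatory conditions in integral form. On an interval, they evaluated the integrals and arrived at Hermite interpolation of a modified transfer function that contains one logarithm for each pole of the FOM. They left an IRKA-like algorithm for future work.

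Related difficulties arise elsewhere. The iterations in [BBG15, GR19] for weighted and time-limited reduction satisfy the respective conditions only approximately. The extension of IRKA to reproducing kernel Hilbert spaces in [DAKV26] treats functions of one complex variable. We know of no result that decides whether the transcendental terms in [MBG24] are avoidable, or that limits all IRKA-like iterations for (1.3).

We settle both questions for FOMs with real poles, in terms of one integer $\tau\in\{0,\dots,d+2\}$ that depends only on $\nu$. On an open set of FOMs, the following holds.

- If $n\ge r+\tau$, there are exactly $(d+2-\tau)r$ independent algebraic necessary conditions for global optimality (Theorem 3.3).
- If $\tau>0$, an exact fixed-point scheme with $L$ state variables and $M$ semialgebraic measurements per step has $L+M\ge n$. If $\tau=0$, then $L=M=(d+2)r$ suffices (Theorem 4.4).
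- For Lebesgue measure on an interval, $\tau=2$. For $r\ge2$, the least value of $L+M$ then lies between $2n$ and $2n+6r$ (Theorem 5.2).

The lower bounds carry over to any larger class of FOMs, such as multi-input systems or systems with complex poles. They concern exact optimality and do not exclude quadrature. The cost of evaluating the conditions to a given tolerance is the subject of Theorem 7.1.

The use of derivations to prove algebraic independence is classical; see [Ax71]. Counting real-valued messages by a rank argument goes back to [MR74, Abe80]. A precedent for transcendental optimizers is [ADS16], on Gaussian mixtures.

Section 2 collects background. Sections 3 and 4 treat general measures, and Section 5 treats the interval. Section 6 computes $\tau$ in further examples, Section 7 discusses finite accuracy, and Section 8 concludes.

## 2 Background

Throughout, $\nu$ is a finite positive Borel measure on $\mathcal Q$ that is not concentrated on a hyperplane, and $p=d+2$. We identify $z\in\mathbb R^{d+1}$ with the affine function $z(\mathsf q)=z_0+z_1\mathsf q_1+\dots+z_d\mathsf q_d$. Let $U$ be the open convex cone of those $z$ that are positive on $\mathcal Q$. A FOM and a real ROM are then points

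$$\theta=(\phi_j,\mu_j)_{j\le n}\in(\mathbb R\times U)^n\subset\mathbb R^{pn},\qquad \eta=(\psi_i,\sigma_i)_{i\le r}\in(\mathbb R\times U)^r\subset\mathbb R^{pr}.$$

Global optimality always refers to the larger class of ROMs with complex $\psi_i,\sigma_i$ and $\operatorname{Re}\sigma_i\in U$.

The Fantappiè transform of $\nu$ is

$$k(z)=\int_{\mathcal Q}\frac{d\nu(\mathsf q)}{z(\mathsf q)},\qquad z\in U.\tag{2.1}$$

It is analytic and homogeneous of degree $-1$. The inner product of $1/(s+\mu)$ and $1/(s+\sigma)$ is $k(\mu+\sigma)$. Let $\mathcal F=\operatorname{span}_{\mathbb R}\{k,\partial_0k,\dots,\partial_dk\}$. For $f\in\mathcal F$, define the residuals

$$E_i[f](\theta,\eta)=\sum_{j=1}^n\phi_jf(\mu_j+\sigma_i)-\sum_{l=1}^r\psi_lf(\sigma_l+\sigma_i).$$

With $\mathsf q_0=1$, we have

$$E_i[k]=\int_{\mathcal Q}(H-\widehat H)(\sigma_i(\mathsf q),\mathsf q)\,d\nu,\qquad E_i[\partial_mk]=\int_{\mathcal Q}\mathsf q_m\,\partial_s(H-\widehat H)(\sigma_i(\mathsf q),\mathsf q)\,d\nu.\tag{2.2}$$

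The derivatives of (1.3) with respect to $\psi_i$ and to the $m$th coefficient of $\sigma_i$ are $-2E_i[k]$ and $-2\psi_iE_i[\partial_mk]$. This gives the following special case of [MBG24, Theorem 3.2].

**Theorem 2.1.** *A locally optimal real ROM with nonzero residues satisfies*

$$E_i[f](\theta,\eta)=0,\qquad i=1,\dots,r,\quad f\in\mathcal F.\tag{2.3}$$

A real analytic function on a connected open set is *algebraic* if it satisfies a nontrivial polynomial equation over the real rational functions. A set is *semialgebraic* if it is a finite Boolean combination of sets given by polynomial inequalities, and a function is semialgebraic if its graph is. A *Nash manifold* is a semialgebraic analytic submanifold. We use the following facts from [BCR98, Chapters 2, 8, and 9].

- Algebraic functions are semialgebraic on balls in their domain. They are preserved by arithmetic operations, differentiation, composition, and the implicit function theorem.
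- A set defined from semialgebraic sets by a first-order formula is semialgebraic. A semialgebraic set has the same dimension as its Zariski closure.
- A semialgebraic set splits into finitely many Nash manifolds, called strata. They can be chosen so that a given semialgebraic function is analytic on each.

Let $\mathcal F_{\rm alg}$ be the subspace of algebraic functions in $\mathcal F$, and set

$$\tau=\dim(\mathcal F/\mathcal F_{\rm alg}).$$

Thus $\tau=0$ if and only if $k$ is algebraic.

## 3 Algebraic $\mathcal H_2\otimes\mathcal L_2$-optimality Conditions

We first need a set of FOMs on which the global minimizer is under control. Let $\eta^\circ$ be the ROM with $\psi_i=i$ and $\sigma_i\equiv i$. Let $\theta^\circ$ consist of these $r$ terms, followed by $\phi_j=0$ and $\mu_j\equiv j$ for $j>r$. Write $\theta=(\zeta,\phi',\mu')$, where $\zeta\in\mathbb R^{pr}$ collects the first $r$ terms.

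**Lemma 3.1.** *There are open balls $\Omega$ and $V$, centered at $\theta^\circ$ and $\eta^\circ$, and an analytic map $\eta^*\colon\Omega\to V$ with the following properties.*

1. *For $\theta\in\Omega$, the ROM $\eta^*(\theta)$ is the unique global minimizer of (1.3), up to the order of its terms. It is the only solution of (2.3) in $V$.*
2. *The $pr$ residuals (2.2) have an invertible Jacobian with respect to $\eta$ at $(\theta,\eta^*(\theta))$. In particular, $\dim\mathcal F=p$.*
3. *We have $\eta^*(\zeta,0,\mu')=\zeta$. Every ROM in $V$ has $\psi_i\ne0$ and $\sigma_{i+1}-\sigma_i\in U$.*

*Proof.* Let $H^\circ$ be the transfer function of $\eta^\circ$. We claim that if complex ROMs converge to $H^\circ$ in norm, then their parameters converge to $\eta^\circ$ along a subsequence and after reordering.

Pass to a subsequence that converges in $\mathcal H_2$ for $\nu$-almost every $\mathsf q$, and choose $d+1$ affinely independent such points. At each of them, the Taylor coefficients at $s=1$ converge. Since $H^\circ$ has degree exactly $r$, its $r\times r$ Hankel matrix of Taylor coefficients is invertible. Prony's method then shows that the poles and residues converge in some order. The residues do not depend on $\mathsf q$ and have distinct limits, so one order works at all $d+1$ points. An affine function is determined by its values at these points, which proves the claim.

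The Hessian of (1.3) in the real and imaginary parts of $\eta$ at $(\theta^\circ,\eta^\circ)$ is twice the Gram matrix of the derivative of $\eta\mapsto\widehat H$. This derivative is injective. Indeed, if

$$\sum_{i=1}^r\left(\frac{\dot\psi_i}{s+i}-\frac{i\,\dot\sigma_i(\mathsf q)}{(s+i)^2}\right)=0$$

for almost every $\mathsf q$, then all $\dot\psi_i$ and $\dot\sigma_i$ vanish. Hence, for $\theta$ near $\theta^\circ$, the Hessian is positive definite on a small complex ball $V_{\mathbb C}$ around $\eta^\circ$. The implicit function theorem gives an analytic critical point $\eta^*(\theta)$, which is the unique minimizer in $V_{\mathbb C}$. It is real by symmetry under conjugation.

By the claim, there is $\gamma>0$ such that every ROM with no reordering in $V_{\mathbb C}$ has distance at least $\gamma$ from $H^\circ$. If $\|H-H^\circ\|<\gamma/2$, such a ROM is worse than $\eta^\circ$. Thus $\eta^*(\theta)$ is globally optimal.

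Let $V$ be the set of real points of $V_{\mathbb C}$. Part 3 holds if $V$ is small and $\Omega$ is smaller. Part 2 and the rest of part 1 follow because the gradient is the vector of residuals times an invertible diagonal matrix. ∎

The ball $\Omega$ contains an open set of FOMs of order exactly $n$ with positive residues. The results below therefore also apply to state-space symmetric systems.

Choose $f_1,\dots,f_\tau$ among $k,\partial_0k,\dots,\partial_dk$ so that they form a basis of $\mathcal F$ modulo $\mathcal F_{\rm alg}$.

**Lemma 3.2.** *Let $N\ge\tau$, and fix $\sigma_1,\dots,\sigma_r$ with $\sigma_{i+1}-\sigma_i\in U$. Then the $\tau r$ functions*

$$F_{im}(\phi,\mu)=\sum_{j=1}^N\phi_jf_m(\mu_j+\sigma_i),\qquad \phi\in\mathbb R^N,\quad \mu\in(U-\sigma_1)^N,$$

*are algebraically independent over $\mathbb R(\phi,\mu)$.*

*Proof.* After a translation, we may assume $\sigma_1=0$. We use induction on $r$.

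Let $r=1$ and $K=\mathbb R(z,f_1,\dots,f_\tau)$. In characteristic zero, an element of $K$ that is annihilated by all derivations of $K$ over $\mathbb R(z)$ is algebraic over $\mathbb R(z)$. No nontrivial real combination of the $f_m$ is algebraic. Therefore the vectors $((\delta f_m)(z))_{m\le\tau}$, over all such derivations $\delta$ and all points $z$ where they are defined, span $\mathbb R^\tau$. We can thus choose $\delta_1,\dots,\delta_\tau$ with

$$\det\big[(\delta_jf_m)(\mu_j)\big]_{j,m\le\tau}\not\equiv0.\tag{3.1}$$

Take one copy of $K$ for each variable $\mu_j$. These copies and $\mathbb R(\phi)$ consist of functions of separate variables, so they are linearly disjoint over $\mathbb R$. Hence $\delta_j$ extends to their compositum, acting only on the $j$th copy. It satisfies $\delta_jF_{1m}=\phi_j\,(\delta_jf_m)(\mu_j)$.

Suppose that $P(F_{11},\dots,F_{1\tau})=0$ is a nontrivial relation over $\mathbb R(\phi,\mu)$ of least degree. Apply $\delta_1,\dots,\delta_\tau$. By (3.1), every partial derivative of $P$ is also a relation, which contradicts minimality.

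Now let $r>1$, write $F_i=(F_{im})_m$, and suppose that

$$\sum_\alpha a_\alpha F_1^\alpha=0,\qquad a_\alpha=P_\alpha(\phi,\mu,F_2,\dots,F_r),$$

with finitely many polynomials $P_\alpha$. Each $a_\alpha$ is polynomial in $\phi$ and analytic in $\mu\in(U-\sigma_2)^N$. This domain contains the origin. Expand $a_\alpha=\sum_{l\ge0}a_{\alpha,l}$ there, where $a_{\alpha,l}$ is a polynomial that is homogeneous of degree $l$ in $\mu$.

The function $F_1^\alpha$ is homogeneous in $\mu$ of some integer degree $-e_\alpha$. Replace $\mu$ by $t\mu$ with small $t>0$ and compare powers of $t$. This gives

$$\sum_\alpha a_{\alpha,l+e_\alpha}F_1^\alpha=0\qquad\text{for every }l\in\mathbb Z,$$

where terms of negative degree are zero. By the case $r=1$, all $a_{\alpha,l}$ vanish. Thus $a_\alpha\equiv0$, and the induction hypothesis for $\sigma_2,\dots,\sigma_r$ gives $P_\alpha=0$. ∎

Let $\Gamma$ be the graph of $\eta^*$. Let $Z\subset\Omega\times V$ be the solution set of the conditions $E_i[f]=0$ with $i\le r$ and $f\in\mathcal F_{\rm alg}$.

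**Theorem 3.3.** *Let $n\ge r+\tau$. The field $\mathbb R(\theta,\eta^*(\theta))$ has transcendence degree exactly $\tau r$ over $\mathbb R(\theta)$. Near each point of $\Gamma$, the set $Z$ is a Nash manifold of codimension $(p-\tau)r$. Every algebraic function that vanishes on $\Gamma$ near that point also vanishes on $Z$ near that point.*

*Proof.* The assertion about the codimension follows from Lemma 3.1(2). Since $\eta^*$ is analytic and $\Omega$ is connected, all open pieces of $\Gamma$ have the same Zariski closure. Its dimension is $pn$ plus the transcendence degree. As $\Gamma\subset Z$, the transcendence degree is at most $\tau r$.

Suppose that it is smaller. Then, for each set $I$ of $\tau r$ coordinates of $\eta$, some nonzero polynomial $P_I(\theta,\eta_I)$ vanishes on $\Gamma$. By Lemma 3.1(3), we can write

$$\eta^*(\zeta,\varepsilon\phi',\mu')=\zeta+\varepsilon\,\Delta(\zeta,\phi',\mu')+O(\varepsilon^2).$$

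The polynomial $P_I(\zeta,\varepsilon\phi',\mu',\zeta_I+\varepsilon X)$ is nonzero, as one sees at $\varepsilon=1$. Let $R_I(\zeta,\phi',\mu',X)$ be the coefficient of its lowest power of $\varepsilon$. Substitute $X=\Delta_I+O(\varepsilon)$, divide by that power, and let $\varepsilon\to0$. We obtain

$$R_I(\zeta,\phi',\mu',\Delta_I)=0.$$

Fix $\zeta$ near $\eta^\circ$ such that none of the finitely many polynomials $R_I(\zeta,\cdot)$ is zero. For this $\zeta$, the components of $\Delta$ have transcendence degree less than $\tau r$ over $\mathbb R(\phi',\mu')$.

On the other hand, differentiating $E_i[f_m]=0$ at $\varepsilon=0$ gives

$$\sum_{j>r}\phi_jf_m(\mu_j+\sigma_i)=-\big(\partial_\eta E_i[f_m]\big)\Delta.$$

Here $\sigma_i$ and the row vector $\partial_\eta E_i[f_m]$ depend only on the fixed $\zeta$. So the left-hand sides are real linear combinations of the components of $\Delta$. By Lemma 3.2 with $N=n-r$, these $\tau r$ functions are algebraically independent. This is a contradiction.

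Finally, suppose that an algebraic function vanishes on a piece of $\Gamma$ but not on a small connected piece of $Z$ around it. Its zero set in that piece is semialgebraic, has dimension less than $pn+\tau r$, and contains an open piece of $\Gamma$. This contradicts the dimension just computed. ∎

Theorem 3.3 covers, for example, every interpolation condition on $H$ and its derivatives at nodes that depend algebraically on the two models. Any such necessary condition is locally a consequence of the algebraic part of (2.3). Auxiliary unknowns do not help.

**Corollary 3.4.** *Let $\tau>0$ and $n\ge r+\tau$. Let $S\subset\Omega\times V$ be semialgebraic and contain the graph of $\eta^*$ over a ball. Then, for almost every $\theta$ in that ball, $\eta^*(\theta)$ is a limit of ROMs $\eta$ that satisfy $(\theta,\eta)\in S$ but violate (2.3).*

*Proof.* The points of $S$ that are isolated in their fiber over $\theta$ form a semialgebraic set with finite fibers. It has dimension at most $pn$. By Theorem 3.3, some polynomial vanishes on this set but not identically on $\Gamma$. Hence $\eta^*(\theta)$ is isolated in its fiber only for $\theta$ in the zero set of a nonzero analytic function. Now apply Lemma 3.1(1). ∎

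Thus no finite system of linear, Sylvester, eigenvalue, and projection equations, of whatever size, has the optimal ROM as an isolated solution on an open set of these FOMs.

## 4 Fixed-point Schemes

An iteration could combine large-scale linear algebra with a small transcendental problem. For example, it could project the FOM and then minimize (1.3) for the projected model. We now allow all such combinations.

**Definition 4.1.** Let $\Omega'\subset\Omega$ be an open ball. A *measurement* is a semialgebraic function $\Omega'\to\mathbb R$. A *scheme of size $(L,M)$* has states $w\in\mathbb R^L$, each of which encodes a ROM $\eta(w)$. In one step, it takes $M$ measurements of the FOM. Each is chosen as an arbitrary function of $w$ and the earlier values. The next state is an arbitrary function of $w$ and all $M$ values.

The scheme is *exact on $\Omega'$* if the following two conditions hold.

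1. Every $\theta\in\Omega'$ has a fixed point $w(\theta)$, of class $C^1$ in $\theta$, with $\eta(w(\theta))=\eta^*(\theta)$.
2. If $w$ is a fixed point for some $\theta\in\Omega'$ and $\eta(w)\in V$, then $(\theta,\eta(w))$ satisfies (2.3).

Measurements include real and imaginary parts of samples of $H$ and its derivatives. They also include entries of Gramians at fixed parameter values, entries of matrices projected onto rational Krylov spaces, and eigenvalues. Large intermediate quantities such as projection bases are not counted, and convergence is not required. For comparison, non-parametric IRKA can be written with $L=M=2r$.

**Lemma 4.2.** *Let a scheme be exact on $\Omega'$, and let $\mathcal N\subset\Omega'$ be a Borel null set. There are a Nash manifold $Y\subset\Omega'$ with $\dim Y\ge pn-L-M$ and a point $\bar\theta\in Y\setminus\mathcal N$ such that $(\theta,\eta^*(\bar\theta))$ satisfies (2.3) for all $\theta\in Y$.*

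*Proof.* Call a nonempty $C^1$ submanifold $W\subset\Omega'$ admissible if $W\cap\mathcal N$ is null in $W$. Let $W$ be admissible and $g\colon W\to\mathbb R^l$ be $C^1$. Then $g$ is constant on an admissible submanifold of codimension at most $l$ in $W$. To see this, restrict to an open set where $g$ has maximal rank, straighten its level sets by the rank theorem, and apply Fubini's theorem.

The same holds with $l=1$ for any measurement $g$. Indeed, by Baire's theorem, an open piece of $W$ lies in one stratum on which $g$ is analytic.

Start with $W=\Omega'$ and $g=w(\cdot)$. This fixes a state $\bar w$, and hence the first measurement. Fixing its value determines the second measurement, and so on. We end with an admissible $W$ of dimension at least $pn-L-M$ on which the state and all $M$ values are constant.

Let $Y_0$ be the set of all $\theta\in\Omega'$ on which these $M$ measurements take these values. It is semialgebraic and contains $W$. The step from $\bar w$ proceeds identically for all $\theta\in Y_0$, so $\bar w$ is a fixed point for each of them. By Baire's theorem, one stratum $Y$ of $Y_0$ contains an open piece of $W$. Choose $\bar\theta\notin\mathcal N$ in that piece. Then $\eta(\bar w)=\eta^*(\bar\theta)$, and exactness gives the claim. ∎

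**Lemma 4.3.** *Let $f$ be analytic and not algebraic on $U$. If $\sum_{j=1}^n\phi_jf(\mu_j)$ is constant on a Nash manifold $Y\subset(\mathbb R\times U)^n$, then $\dim Y\le(p-1)n$.*

*Proof.* Work near a point where the projection of $Y$ to $\mu$ has maximal rank. There $Y$ has a chart $(u,v)$ with an algebraic inverse such that $u$ consists of coordinates of $\mu$, $v$ consists of $e$ coordinates of $\phi$, and $\mu$ depends only on $u$.

Let $c$ be the number of coordinates of $\mu$ that are not in $u$. Then $\dim Y=(p-1)n-c+e$. Call $j$ free if all coordinates of $\mu_j$ belong to $u$. At most $c$ indices are not free.

Differentiate the constant function with respect to $v$, and then fix $v$. This gives $e$ equations

$$\sum_{j=1}^n\frac{\partial\phi_j}{\partial v_l}(u)\,f(\mu_j(u))=0,\qquad l=1,\dots,e.$$

Their coefficient matrix is algebraic in $u$ and has rank $e$. If $e>c$, we can eliminate all terms that are not free. What remains is a nontrivial linear relation among the free terms, with algebraic coefficients.

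Choose a free $j$ and a point at which the coefficient of $f(\mu_j)$ is nonzero. Freeze all coordinates of $u$ except those of $\mu_j$. The relation then expresses $f(\mu_j)$ as an algebraic function, a contradiction. Hence $e\le c$. ∎

**Theorem 4.4.** *If $\tau=0$, there is an exact scheme on $\Omega$ with $L=M=pr$. If $\tau>0$, every scheme that is exact on some ball $\Omega'\subset\Omega$ satisfies*

$$L+M\ge n.$$

*Proof.* If $\tau=0$, take $w=\eta\in V$. The $pr$ residuals (2.2) are measurements. Subtract their vector from $w$ to obtain the next state.

If $\tau>0$, take $Y$ and $\bar\theta$ from Lemma 4.2 with $\mathcal N=\emptyset$. Let $\sigma_1$ be the first mirrored pole of $\eta^*(\bar\theta)$. Since $E_1[k]=0$ on $Y$, Lemma 4.3 applies with $f=k(\cdot+\sigma_1)$. It gives $pn-L-M\le(p-1)n$. ∎

Two consequences for $\tau>0$ are worth noting. First, suppose that the state is the ROM and that each step uses only a projected model of order $\ell$, obtained with algebraically computed bases. Exactness then requires $(d+1)\ell^2+2\ell\ge n-pr$, however the projected problem is solved.

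Second, suppose that a step is a fixed sequence of semialgebraic operations and $T$ evaluations of arbitrary scalar functions, such as logarithms. It is a scheme with $M=T+L$, whose measurements are the $T$ arguments and the new state. Exactness therefore requires $T\ge n-2L$.

## 5 One Parameter in Dynamics

Let $\nu$ be Lebesgue measure on $\mathcal Q=[a,b]$. This is the setting of [MBG24, Theorem 5.1], and $p=3$. We have

$$k(z)=\frac1{z_1}\ln\frac{z(b)}{z(a)},\qquad \partial_0k(z)=-\frac{b-a}{z(a)z(b)}.\tag{5.1}$$

Up to a rational function, $\alpha k+\beta\,\partial_1k$ equals $(\alpha/z_1-\beta/z_1^2)\ln(z(b)/z(a))$. This is algebraic only if $\alpha=\beta=0$. Hence $\mathcal F_{\rm alg}$ is spanned by $\partial_0k$, and $\tau=2$. Define

$$R(s_a,s_b)=C\,(s_aI-\mathcal A(a))^{-1}(s_bI-\mathcal A(b))^{-1}B,$$

and define $\widehat R$ in the same way for the ROM. Theorem 3.3 gives the following result.

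**Corollary 5.1.** *Let $n\ge r+2$. On $\Omega$, every algebraic necessary condition for global optimality follows locally from the $r$ conditions*

$$R(\sigma_i(a),\sigma_i(b))=\widehat R(\sigma_i(a),\sigma_i(b)),\qquad i=1,\dots,r.\tag{5.2}$$

*The optimal ROM has transcendence degree $2r$ over the FOM.*

Condition (5.2) is the sum of the two Hermite conditions in [MBG24, Theorem 5.1], and that sum occurs in the proof given there. It can be checked with two linear solves per reduced pole. The corollary shows that the remaining $2r$ conditions admit no algebraic replacement, even in part.

For $r\ge2$, the bound of Theorem 4.4 doubles. The proof shows that the measurements must locally determine every pole of the FOM.

**Theorem 5.2.** *Let $\nu$ be Lebesgue measure on $[a,b]$.*

1. *If $r\ge2$, every scheme that is exact on some ball in $\Omega$ has $L+M\ge2n$. There is an exact scheme with $L+M=2n+6r$.*
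2. *If $r=1$, every such scheme has $L+M\ge n$. There is an exact scheme with $L+M=n+6$.*

*Proof.* For the upper bounds, use the residual update from Theorem 4.4, with $L=3r$. First measure the $2n$ coefficients of the $\mu_j$. The $3r$ residuals are then known affine functions of $\phi$, so they are measurements.

If $r=1$, it suffices to measure first the $n$ ratios $(\mu_j+\sigma_1)(b)/(\mu_j+\sigma_1)(a)$. By homogeneity, the three residuals then agree with known rational functions of $\theta$. The lower bound for $r=1$ is Theorem 4.4.

Let $r\ge2$. For $i=1,2$ and $j\le n$, put

$$z_{ij}=\mu_j+\sigma_i,\qquad c_{ij}=\frac{\phi_j}{(z_{ij})_1},\qquad \rho_{ij}=\frac{z_{ij}(b)}{z_{ij}(a)}.$$

Call $\theta\in\Omega$ generic if the following hold when the $\sigma_i$ are taken from $\eta^*(\theta)$:

- all slopes $(z_{ij})_1$ and all determinants $\det(z_{1j},z_{2j})$ are nonzero;
- $\sum_j\kappa_jc_{ij}\ne0$ for $i=1,2$ and all $\kappa\in\mathbb Z^n\setminus\{0\}$.

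Almost every $\theta$ is generic. To prove this, it suffices to check that none of these countably many meromorphic functions vanishes identically. On the slice $\phi'=0$ we have $\sigma_i=\mu_i$, so the slopes and determinants restrict to nonzero polynomials. The sum restricts to $\sum_{j\le r}\kappa_j\phi_j/(\mu_j+\mu_i)_1$, which is not identically zero unless $\kappa_1=\dots=\kappa_r=0$. In that case choose $j>r$ with $\kappa_j\ne0$. The derivative of the sum with respect to $\phi_j$ on the slice is $\kappa_j/(\mu_j+\mu_i)_1\ne0$.

Lemma 4.2 now gives $Y$ and a generic point $\bar\theta\in Y$. From here on, keep the $\sigma_i$ fixed at their values in $\eta^*(\bar\theta)$. Let $\theta(t)$ be an algebraic curve in $Y$ with $\theta(0)=\bar\theta$. By (5.1), the condition $E_i[k]=0$ reads

$$\sum_{j=1}^nc_{ij}(t)\ln\rho_{ij}(t)=\text{const}.\tag{5.3}$$

The algebraic functions $c_{ij}$ and $\rho_{ij}$ are meromorphic on a common compact Riemann surface. Choose any point of this surface, and let $\kappa_j$ be the order of $\rho_{ij}$ there. Continue (5.3) once around that point. Each $\ln\rho_{ij}$ increases by $2\pi\mathrm i\,\kappa_j$, so $\sum_j\kappa_jc_{ij}\equiv0$. Genericity at $t=0$ forces $\kappa=0$. Thus no $\rho_{ij}$ has a zero or a pole, and all of them are constant.

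It follows that $z_{ij}(t)$ is a multiple of $z_{ij}(0)$. The difference $\mu_j(t)-\mu_j(0)$ is therefore parallel to both $z_{1j}(0)$ and $z_{2j}(0)$. These vectors are independent, so $\mu_j(t)$ is constant.

Every tangent vector of $Y$ at $\bar\theta$ is the velocity of such a curve. Hence only the residues vary to first order, and $3n-L-M\le\dim Y\le n$. ∎

## 6 Examples

We now compute $\tau$ for other common choices of $\nu$. The dependence on the parity of $d$ resembles the theory of algebraically integrable bodies surveyed in [ABK+22]. The special role of even-dimensional ellipsoids for the Hilbert transform of section functions is studied in [AKRY22].

### 6.1 Measures with Algebraic Conditions

**Proposition 6.1.** *We have $\tau=0$ for finitely supported measures, for the Chebyshev measure on an interval, and for Lebesgue measure on an ellipsoid of even dimension.*

*Proof.* In the first case, $k$ is rational. In the second,

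$$k(z)=\int_a^b\frac{d\mathsf q}{z(\mathsf q)\sqrt{(\mathsf q-a)(b-\mathsf q)}}=\frac{\pi}{\sqrt{z(a)z(b)}}.$$

In the third, an affine change of variables reduces to the unit ball. With $z=(z_0,z')$, the transform is then a constant multiple of

$$\int_{-1}^1\frac{(1-u^2)^{d/2}}{(z_0+|z'|u)\sqrt{1-u^2}}\,du.$$

For even $d$, polynomial division reduces this to the Chebyshev integral. ∎

On an interval, passing from Lebesgue measure to the Chebyshev measure thus lowers the required size from at least $n$ to at most $6r$.

### 6.2 Measures without Algebraic Conditions

**Proposition 6.2.** *Let $\nu$ be Lebesgue measure on $\mathcal Q$. Then $\tau=d+2$ if $\mathcal Q$ is a convex polytope of dimension $d\ge2$, or a convex body with $C^2$ boundary of odd dimension $d\ge3$.*

*Proof.* Every element of $\mathcal F$ has the form $\alpha k+\partial_\beta k$, where $\partial_\beta k=-\int\beta(\mathsf q)z(\mathsf q)^{-2}d\mathsf q$ and $\beta$ is affine. The two terms have different degrees of homogeneity. If their sum is algebraic, then so is each of them. Also, if $k$ is algebraic, so is $\partial_0k$. It therefore suffices to show that $\partial_\beta k$ is not algebraic for $\beta\ne0$.

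Choose a point $v$ with $\beta(v)\ne0$ that is a vertex or, in the smooth case, a boundary point of positive Gauss curvature. In the smooth case, a point of $\mathcal Q$ farthest from a distant center has positive curvature, and the center can be placed so that $|\beta(v)|$ is close to its maximum.

Let $\ell\ge0$ be an affine function on $\mathcal Q$ that vanishes only at $v$. Let $g$ be the density of the image of $\beta\,d\mathsf q$ under $\ell$. It is continuous near zero, and

$$g(u)\sim c\,u^e\quad(u\downarrow0),\qquad c\ne0.\tag{6.1}$$

Here $e=d-1$ for a polytope and $e=(d-1)/2$ for a smooth body. In both cases, $e$ is a positive integer.

The function $S(t)=\int g(u)(t+u)^{-1}du$ satisfies $S'(t)=\partial_\beta k(\ell+t)$ for $t>0$. If $\partial_\beta k$ were algebraic, $S'$ would have a convergent Puiseux expansion at zero. On a small disc slit along the negative axis, we would then have

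$$S(t)=A+A'\ln t+\sum_\gamma A_\gamma t^\gamma,$$

with real coefficients and nonzero rational exponents $\gamma$ that are bounded below and have a common denominator. Stieltjes inversion gives

$$g(u)=-\frac1\pi\operatorname{Im}S(-u+\mathrm i0)=-A'-\frac1\pi\sum_\gamma A_\gamma\sin(\pi\gamma)\,u^\gamma.$$

No positive integer power of $u$ occurs on the right. This contradicts (6.1). ∎

In particular, let $\mathcal Q$ be a box with $d\ge2$, the type of domain assumed in [HMMS22], and let $n\ge r+d+2$. By Theorem 3.3, no nonzero polynomial vanishes on all pairs consisting of a FOM and its globally optimal ROM.

## 7 Finite Accuracy

Finally, we determine how many transfer function samples are needed to evaluate (2.3) approximately. The lower bound uses the standard method of fooling functions [TWW88].

Let $\nu$ be Lebesgue measure on a convex body $\mathcal Q$. Fix a ROM $\eta\in V$ with transfer function $\widehat H$, and fix a closed axis-parallel cube $X\subset U$ of side $h>0$. Consider the FOMs

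$$H=\widehat H+\sum_{j=r+1}^{n}\frac{\phi_j}{s+\mu_j},\qquad \mu_j\in X,\quad\sum_{j>r}|\phi_j|\le1.\tag{7.1}$$

A sample is the value of $H$, or of one of its $s$-derivatives, at a point with $\operatorname{Re}s\ge0$ and $\mathsf q\in\mathcal Q$. Below, $c$ and $C$ denote positive constants that depend only on $\mathcal Q$, $X$, and $\eta$.

**Theorem 7.1.** *Let $M\ge1$. For every $n$, there is a rule that estimates all residuals (2.2) on the class (7.1) from $M$ samples, with error at most $C\exp(-cM^{1/d})$. If $n\ge r+2M+2$, every deterministic adaptive rule with $M$ samples has worst-case error at least $\exp(-CM^{1/d})$ in $E_1[k]$.*

*Proof.* By Tchakaloff's theorem [Tch57], there is a positive cubature rule on $\mathcal Q$ that is exact in degree $D$ and has at most $\binom{D+d}{d}$ nodes. For $z\in X+\sigma_i$, geometric series approximate $1/z(\mathsf q)$ and $\mathsf q_m/z(\mathsf q)^2$ on $\mathcal Q$ by polynomials of degree $D$, with error at most $Ce^{-cD}$. Applying the rule to (2.2) takes $2r$ samples per node. This proves the upper bound.

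For the lower bound, run the given rule on $H=\widehat H$, and let $\mathsf q^{(1)},\dots,\mathsf q^{(M)}$ be the parameter values it uses. Put $D=\lceil dM^{1/d}\rceil$, so that $\binom{D+d}{d}>M$. Choose a homogeneous polynomial $P$ of degree $D$ in $d+1$ variables with $P(1,\mathsf q^{(l)})=0$ for all $l$. Normalize the absolute sum of its coefficients to one. Expansion in Legendre polynomials on a cube inside $\mathcal Q$ gives $\int_{\mathcal Q}P(1,\mathsf q)^2d\mathsf q\ge e^{-CD}$.

Let $\chi$ be the convolution of $2D+1$ uniform probability densities on cubes of side $h/(2D+1)$, translated to have support $X$. Then $\gamma=P(\partial)^2\chi$ is a signed measure on $X$. Placing one derivative on each of $2D$ factors bounds its total variation by $(2(2D+1)/h)^{2D}$.

Integration by parts shows that $\gamma$ annihilates every smooth function of $\mu(\mathsf q^{(l)})$. It also gives

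$$\int_X k(\mu+\sigma_1)\,d\gamma(\mu)=(2D)!\int_X\!\int_{\mathcal Q}\frac{\chi(\mu)\,P(1,\mathsf q)^2}{(\mu+\sigma_1)(\mathsf q)^{2D+1}}\,d\mathsf q\,d\mu\ge(2D)!\,e^{-CD}.$$

Normalize $\gamma$ to total variation one. Since $(2D)!\ge(2D/e)^{2D}$, the integral is still at least $e^{-CD}$.

By Carathéodory's theorem, $\gamma$ can be replaced by at most $2M+2$ signed atoms of total mass at most one, without changing this integral or the $M$ complex samples. These atoms and their negatives define two FOMs in (7.1). Both produce the same samples as $\widehat H$. Their residuals $E_1[k]$ have opposite signs and modulus at least $e^{-CD}$. ∎

For fixed $r$ and sufficiently large $n$, accuracy $\varepsilon$ therefore takes $\Theta(\log^d(1/\varepsilon))$ samples, and cubature attains this order. In the non-parametric case, $2r$ samples give the residuals exactly.

## 8 Conclusions

For single-input single-output systems with real affine poles, constant residues, and $n\ge r+\tau$, we showed that the algebraic part of the conditions in [MBG24] accounts locally for all algebraic necessary conditions. With Lebesgue measure, that part consists of $r$ rational interpolation conditions on an interval and is empty on convex polytopes of higher dimension. In both cases, an exact IRKA-like scheme in the sense of Definition 4.1 must have size at least $n$. A scheme of size independent of $n$ must therefore accept a tolerance, use non-algebraic operations on the full model, or change the measure. It remains open to find the sharp size on polytopes and to design an efficient iteration for the Chebyshev measure.
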